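# ON ADAPTIVE CONTROL OF MARKOV CHAINS USING RETURN TIMES ONLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled Markov chain with a known number $k\ge3$ of states and unknown positive transition probabilities, continuous in the control, is observed only through its return times to one state. We characterize the models in which the mean return times under Markov controls determine all invariant measures. The laws of the return times are shown to determine the transition probabilities of a generic model, even with effectively two actions per state. For generic models and a known cost this yields a self-optimizing procedure. On suitable Hölder classes, and for the worst cost, a finite horizon version has the optimal order of loss up to a logarithm.

## 1. Introduction

Let $(x_i)$ be a controlled Markov chain on $E=\{0,1,\dots,n\}$, where $n\ge2$ and $k=n+1$, started at $0$. A *model* is a continuous family $p=(p^v)_{v\in[0,1]}$ of transition matrices on $E$ with positive entries. We denote by $\mathcal P$ the set of models, with the supremum norm. The model is unknown and a continuous running cost $c:E\times[0,1]\to\mathbb R$ is given.

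A Markov control $u=(u_0,\dots,u_n)\in U=[0,1]^k$ applies $u_j$ in state $j$. If $\pi^u$ is the corresponding invariant measure, the average cost per unit time is

$$J(u)=\sum_{j\in E}c(j,u_j)\pi^u(j),\qquad J^*:=\min_{u\in U}J(u).\tag{1}$$

The returns to $0$ cut the trajectory into *cycles*. Let $\tau$ be the length of a cycle.

Drabik and Stettner [4] gave two adaptive procedures for this problem. The first tests one Markov control per cycle and estimates $J$ by a quotient $G/H$, where $G$ accumulates cycle costs and $H$ accumulates cycle lengths. The second estimates $p$ from the observed transitions. We ask: **are the cycle lengths alone enough?** Thus a table $u$ is installed for one cycle and executed by the system, and whoever chooses the next table learns only how long the cycle lasted. Neither the states visited nor the costs paid are reported.

Put
$$a(v)=(p^v(0,l))_{l=1}^n,\qquad q_j(v)=(p^v(j,l))_{l=1}^n\quad(1\le j\le n).$$
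These row vectors determine $p$. Let $Q(u)$ be the matrix with rows $q_j(u_j)$. Let $e_1,\dots,e_n$ be the unit columns and $\mathbf 1$ their sum. Then

$$S_s(u):=P^u(\tau>s)=a(u_0)Q(u)^{s-1}\mathbf 1,\qquad s\ge1.\tag{2}$$

Primes will refer to a second model $p'$.

Given $u^0,u^1\in U$, call $u$ a *corner* if $u_0=u^0_0$ and $u_i\in\{u^0_i,u^1_i\}$ for $i\ge1$. Our auxiliary result says that once the rows used by the corners are known, cycles of length at most three reveal all other rows.

**PROPOSITION 1.** *Let $p\in\mathcal P$, put $a=a(u^0_0)$, and suppose that $\delta_i:=(q_i(u^1_i)-q_i(u^0_i))\mathbf 1\ne0$ for all $i\ge1$. Fix $j\in E$ and $v\in[0,1]$. Let $p'$ be a family of stochastic matrices. Assume that the following quantities differ by at most $\eta\ge0$ between $p$ and $p'$:*

- *the entries of the rows used by the corners;*
- *$S_1(u),S_2(u),S_3(u)$, for each $u$ obtained from a corner by setting $u_j=v$.*

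*Then $\max_l|p'^v(j,l)-p^v(j,l)|\le C\eta$, where $C$ depends only on $k$ and on positive lower bounds for the $a_i$ and $|\delta_i|$.*

*Proof.* For such $u$, replace all rows of the primed transition matrix, except the $j$th, by the unprimed ones. This changes $S_1',S_2',S_3'$ by $O(\eta)$. Let $y\in\mathbb R^n$ be the difference of the $j$th rows with the coordinate $0$ omitted, and let $\sigma=Q(u)\mathbf 1$.

If $j=0$, then $S_1'-S_1=y\mathbf 1$ and $S_2'-S_2=y\sigma$. If $j\ge1$, then
$$S_2'-S_2=a_j\,y\mathbf 1,\qquad S_3'-S_3=a_j\,y\sigma+(aQ(u)e_j+a_jy_j)\,y\mathbf 1.$$
In both cases $y\mathbf 1$ and $y\sigma$ are $O(\eta)$. For $i\ge1$, $i\ne j$, switching $u_i$ from $u_i^0$ to $u_i^1$ adds $\delta_ie_i$ to $\sigma$. Hence $y_i=O(\eta)$. The remaining entries are controlled by $y\mathbf 1$. ∎

For a single control, $\tau$ has a phase-type law. It carries at most $2n$ parameters, against $n(n+1)$ in the transition matrix, and its representation is far from unique (O'Cinneide [7]). Radulescu et al. [8] recover continuous time chains from such a law, up to finite symmetries, for special graphs with $2n-1$ unknown rates. Zhuo, Gupta and Nagarajan [9] learn episodic models with finitely many actions without seeing the states, but they observe the total reward of each episode. Here all transitions are present and unknown, and the quantity to be minimized is never observed.

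The extra information comes from the fact that $u_j$ acts on the $j$th row only. To extract it we factor Wronskians of determinants. This idea comes from the principal minor problem, where Al Ahmadieh and Vinzant [2] factor Rayleigh differences in the same way. The ambiguity by transposition that we meet has a counterpart in Loewy's theorem [6]. Our lower bound combines the bumps used for continuum-armed bandits ([1], [5]) with the costly informative actions of partial monitoring ([3]).

Section 2 decides exactly when the mean of $\tau$ determines the invariant measures. Section 3 deals with the law of $\tau$. Section 4 contains the adaptive procedure and the bounds for its loss.

## 2. Identification from the mean cycle length

Let $L(u)=I-Q(u)$, with rows $\ell_j(u_j)$, and put
$$m(u)=L(u)^{-1}\mathbf 1,\qquad \nu(u)=a(u_0)L(u)^{-1}.$$
The column $m(u)$ lists the mean times to reach $0$ and does not depend on $u_0$. The positive row $\nu(u)$ lists the mean numbers of visits during a cycle. By (2) and the cycle formula for the invariant measure,

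$$T(u):=E^u\tau=1+a(u_0)m(u),\qquad \pi^u=\frac{(1,\nu(u))}{T(u)},\qquad E^u\frac{\tau(\tau-1)}2=\nu(u)m(u).\tag{3}$$

Consider the conditions:

(C1) the vectors $a(v)$, $v\in[0,1]$, span $\mathbb R^n$;

(C2) for each $j\ge1$, the space $W_j(v)=\operatorname{span}\{m(u):u_j=v\}$ equals $\mathbb R^n$ for a dense set of $v$.

**THEOREM 1.** *Let $p\in\mathcal P$.*

(i) *Conditions* (C1) *and* (C2) *hold if and only if every $p'\in\mathcal P$ with $T'\equiv T$ satisfies $\pi'^u=\pi^u$ for all $u\in U$.*

(ii) *Under* (C1) *and* (C2), *a model $p'$ has $T'\equiv T$ if and only if, for some invertible matrix $Z$,*
$$a'(v)=a(v)Z,\qquad L'(u)=L(u)Z\qquad\text{for all }v,u.\tag{4}$$
*If also $E^u\tau^2$ is the same in both models for all $u$, then $p'=p$.*

*Proof.* Assume (C1), (C2) and $T'\equiv T$. Then $a'(v)m'(u)=a(v)m(u)$ for all $v,u$. Form an invertible matrix $X$ from $n$ rows $a(v)$ and an invertible matrix $Y$ from $n$ columns $m(u)$. Let $X',Y'$ be formed at the same arguments in $p'$. Since $X'Y'=XY$, both are invertible. Put $Z=X^{-1}X'=YY'^{-1}$.

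From $a'(v)Y'=a(v)Y$ and $X'm'(u)=Xm(u)$ we get $a'=aZ$ and $m'=Z^{-1}m$. Therefore
$$\ell_j'(v)Z^{-1}m(u)=1=\ell_j(v)m(u)\qquad\text{whenever }u_j=v.$$
By (C2) and continuity, (4) follows. Conversely, (4) gives $\nu'=\nu$, hence $T'=1+\nu\mathbf 1=T$ and $\pi'=\pi$.

If the second moments agree too, (3) gives $\nu(u)(I-Z^{-1})m(u)=0$. When only $u_0$ varies, $m(u)$ is fixed and the rows $\nu(u)$ span $\mathbb R^n$. So $(I-Z^{-1})m(u)=0$ for all $u$, and $Z=I$.

It remains to show that the two conditions are necessary. The perturbations below belong to $\mathcal P$ for small $\varepsilon\neq0$, because the entries of $p$ are bounded away from zero.

If (C1) fails, take a column $y\ne0$ with $a(v)y\equiv0$. Keep $a$ and put
$$\ell_j'(v)=\frac{\ell_j(v)}{1+\varepsilon\ell_j(v)y}.$$
Then $m'=m+\varepsilon y$, so $T'=T$. However, $\nu_j'(u)=\nu_j(u)(1+\varepsilon\ell_j(u_j)y)$ and $L(u)y\ne0$, so $\nu'\neq\nu$.

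If (C2) fails, then for some $j$ we have $\dim W_j(v)<n$ on an open interval. Take a point of the interval where this dimension is largest, and a basis of $W_j$ at that point consisting of vectors $m(u)$. When the coordinate $u_j=v$ is moved slightly, these vectors stay independent, so they remain a basis of $W_j(v)$. Hence there is a continuous row function $y\not\equiv0$, supported near that point, with $y(v)W_j(v)=0$. Replace $\ell_j(v)$ by $\ell_j(v)+\varepsilon y(v)$. Then $m'=m$ and $T'=T$. But $\nu L'=a+\varepsilon\nu_jy(u_j)$, so $\nu'\ne\nu$ wherever $y(u_j)\ne0$. ∎

The conditions hold on an open dense subset of $\mathcal P$, namely whenever none of the curves $a,q_1,\dots,q_n$ lies in an affine hyperplane of $\mathbb R^n$. Indeed, (C1) is then clear. For any $u$ and $i\ge1$, some change of $u_i$ destroys the equation $\ell_i(u_i)m(u)=1$, and so moves $m$ by a nonzero multiple of $L(u)^{-1}e_i$. Thus $W_j(u_j)$ contains $L(u)^{-1}\mathbf 1$ and all $L(u)^{-1}e_i$ with $i\ne j$, and equals $\mathbb R^n$.

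For a generic model, therefore, the function estimated by the denominator $H$ of [4] already determines $J$, for every given cost. It never determines $p$, since (4) defines a model for every $Z$ close to $I$.

## 3. Identification from the law of the cycle length

If $p^v$ is affine in $v$ and $n\ge3$, then (C1) fails. We now show that the law of $\tau$ generically determines the model even then. The argument uses two values of the control in each state.

A *triple* $\theta=(a,Q,D)$ consists of a real row vector and two real $n\times n$ matrices. Let $d_1,\dots,d_n$ be the rows of $D$. For $t=(t_1,\dots,t_n)$, a row $x$ and a column $y$ put
$$Q_t=Q+\operatorname{diag}(t)D,\qquad R=(\lambda I-Q_t)^{-1},\qquad \chi=\det(\lambda I-Q_t),\qquad [x,y]=\chi\,xRy.$$
Up to sign, $[x,y]$ is the determinant of $\lambda I-Q_t$ bordered by $x$ and $y$. So $\chi$ and $[x,y]$ are polynomials in $(\lambda,t)$, affine in each $t_i$. They are determined by their values at the *vertices* $t\in\{0,1\}^n$. The degree of $[x,y]$ in $\lambda$ is at most $n-1$, and the coefficient of $\lambda^{n-1}$ is $xy$.

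Write $\partial_i=\partial/\partial t_i$. From $\partial_iR=Re_id_iR$ we get

$$\chi\,\partial_i[x,y]-[x,y]\,\partial_i\chi=[x,e_i]\,[d_i,y].\tag{5}$$

In particular, $N=[a,\mathbf 1]$, $A_j=[a,e_j]$ and $B_j=[d_j,\mathbf 1]$ satisfy

$$\chi\,\partial_jN-N\,\partial_j\chi=A_jB_j,\qquad \sum_jA_j=N.\tag{6}$$

Call a column $y$ *cyclic* if the vectors $Q^sy$, $s\ge0$, span $\mathbb R^n$. We use two standard facts, both at $t=0$.

- If $y$ is cyclic, then $x\mapsto[x,y]$ is injective, hence a bijection onto the polynomials of degree less than $n$.
- If $y$ is not cyclic, then $\chi$ and all the $[x,y]$ have a common nonconstant factor. Indeed, the characteristic polynomial of $Q$ on the invariant subspace generated by $y$ is a denominator for $Ry$.

The same holds with rows and columns exchanged.

We call $\theta$ *regular* if at every vertex the $(n+1)^2$ polynomials in $\lambda$
$$[x,y],\qquad x\in\{a,d_1,\dots,d_n\},\quad y\in\{\mathbf 1,e_1,\dots,e_n\},$$
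have degree $n-1$ and are pairwise coprime.

**PROPOSITION 2.** *The regular triples form the complement of the zero set of a nonzero polynomial. For a regular triple:*

(i) *$N$ and $\chi$ are coprime at every vertex, and $a,\mathbf 1,e_1$ are cyclic;*

(ii) *all $A_j$ and $B_j$ are irreducible in $\mathbb R[\lambda,t]$.*

*Proof.* Regularity means that finitely many leading coefficients $xy$ and resultants are nonzero. We must check that no resultant vanishes identically. Replacing $Q$ by $Q_t$, we may take $t=0$.

Consider $[x,y]$ and $[\bar x,\bar y]$, where $x,\bar x$ are different members of the list $a,d_1,\dots,d_n$. Choose $Q$ for which $y$ and $\bar y$ are cyclic. The two polynomials can then be prescribed arbitrarily.

Next consider $[x,y]$ and $[x,\bar y]$ with $y\ne\bar y$, so that $y,\bar y$ are linearly independent. Start from a matrix $\widehat Q$ with a cyclic row $\widehat x$. Choose columns $z,\bar z$ which give, with $\widehat x$ and $\widehat Q$, coprime polynomials of degree $n-1$. They are independent, so $z=Zy$ and $\bar z=Z\bar y$ for some invertible $Z$. Take $x=\widehat xZ$ and $Q=Z^{-1}\widehat QZ$.

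(i) By (6), a common root of $N$ and $\chi$ would be a root of $A_1B_1$, contrary to regularity. Cyclicity follows from regularity and the second fact above.

(ii) Fix $i\ne j$ and set $t_l=0$ for $l\neq i$. Then $A_j$ becomes $g(\lambda)+t_ih(\lambda)$. By (5), a common root of $g$ and $h$ would be a common root of $A_j$ and $A_i[d_i,e_j]$ at $t=0$. So $g,h$ are coprime and $g+t_ih$ is irreducible.

The leading coefficient of $A_j$ in $\lambda$ is a nonzero constant. Hence every nonconstant factor of $A_j$ has positive degree in $\lambda$ and keeps it under this specialization. Thus $A_j$ is irreducible. For $B_j$ the argument is the same, with $[d_j,e_i]B_i$ on the right side of (5). ∎

**PROPOSITION 3.** *Let $\theta$ be regular and let $\theta'$ be any triple with*
$$a'R'\mathbf 1=aR\mathbf 1\quad\text{at all vertices.}\tag{7}$$

(i) *Either $\theta'=\theta$, or there are constants $c_j\neq0$ such that*
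$$A_j'=c_jB_j,\qquad B_j'=c_j^{-1}A_j\qquad(1\le j\le n).\tag{8}$$
*At most one triple satisfies* (7) *and* (8).

(ii) *Suppose also that $\tilde a'R'\mathbf 1=\tilde aR\mathbf 1$ at all vertices, where $\tilde a,\tilde a'$ are rows and $\tilde a$ is not a multiple of $a$. Then $\theta'=\theta$ and $\tilde a'=\tilde a$.*

*Proof.* (i) At each vertex $N'/\chi'=N/\chi$. The right side is in lowest terms and both denominators are monic of degree $n$. So $N'=N$ and $\chi'=\chi$ at the vertices, and therefore identically.

By (6), $A_j'B_j'=A_jB_j$. Both $A_j'$ and $B_j'$ must then have degree $n-1$ in $\lambda$. By irreducibility, $A_j'$ is a nonzero constant multiple of $A_j$ or of $B_j$.

The same alternative occurs for all indices. Otherwise $A_i'$ is a multiple of $A_i$ and $A_j'=cB_j$ for some $i\ne j$. Applying (5) to both triples gives
$$A_i'\,[d_i',e_j]'=\chi\,\partial_iA_j'-A_j'\,\partial_i\chi=c\,[d_j,e_i]\,B_i.$$
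So $A_i$ divides $[d_j,e_i]B_i$, which contradicts regularity at $t=0$.

Assertion (i) now follows from this claim: *if $\theta',\theta''$ satisfy* (7) *and $A_j''=\gamma_jA_j'$ with constants $\gamma_j$ for all $j$, then $\theta''=\theta'$.*

To prove it, set $t=0$. Since $N,\chi$ are coprime, $a'$ and $\mathbf 1$ are cyclic for $Q'$. In particular the $A_j'$ are linearly independent. From $\sum\gamma_jA_j'=N=\sum A_j'$ we get $\gamma_j=1$. Thus $a''R''=a'R'$, that is, $a''Q''^s=a'Q'^s$ for all $s\ge0$. Hence $a''=a'$ and $a'Q'^s(Q''-Q')=0$ for all $s$, so $Q''=Q'$. Finally $B_j''=B_j'$ by (6), and cyclicity of $\mathbf 1$ gives $d_j''=d_j'$.

(ii) Since $\chi'=\chi$, we have $[\tilde a',\mathbf 1]'=[\tilde a,\mathbf 1]$ identically. By (5),
$$[\tilde a',e_1]'\,B_1'=[\tilde a,e_1]\,B_1.$$
Suppose (8) holds, and set $t=0$. As $A_1$ is coprime to $B_1$, it divides $[\tilde a,e_1]$. Comparing degrees, $[\tilde a-\gamma a,e_1]=0$ for a constant $\gamma$. Since $e_1$ is cyclic, $\tilde a=\gamma a$, a contradiction. So $\theta'=\theta$, and $\tilde a'=\tilde a$ because $\mathbf 1$ is cyclic. ∎

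Call two models *equivalent* if they give the same law of $\tau$ for every $u\in U$. With a model and $u^0,u^1\in U$ we associate the triple
$$a=a(u^0_0),\qquad Q=Q(u^0),\qquad D=Q(u^1)-Q(u^0).\tag{9}$$
Its vertices correspond to the corners $u$, and $aR\mathbf 1=\sum_{s\ge1}S_s(u)\lambda^{-s}$ by (2).

**THEOREM 2.** (i) *Suppose that $p\in\mathcal P$ has a regular triple* (9) *for some $u^0,u^1$. Then at most one other model is equivalent to $p$. There is none if one of the following holds:*

- (a) *the vectors $a(v)$ are not all proportional;*
- (b) *for some $j\ge1$ and $v$, the row $\tilde d=q_j(v)-q_j(u_j^0)$ is not a multiple of $d_j$, and $a(\lambda I-Q-e_j\tilde d)^{-1}\mathbf 1$ has a denominator of degree $n$ in lowest terms.*

(ii) *For a nonempty open set of triples, the formulas $a(v)=a$, $Q(u)=Q_{(u_1,\dots,u_n)}$ define a model that is equivalent to a model with different invariant measures.*

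(iii) *If $p\in\mathcal P$ and $q_l$ is constant for some $l\ge1$, then $p$ is equivalent to a continuum of models with invariant measures different from its own.*

*Proof.* (i) The triple $\theta'$ of an equivalent model $p'$ satisfies (7). In both cases of Proposition 3(i), the leading coefficients $d_j'\mathbf 1$ of the $B_j'$ are nonzero. By Proposition 1 with $\eta=0$, the triple $\theta'$ and the laws of $\tau$ determine $p'$. This proves the first assertion.

Under (a), use Proposition 3(ii). Under (b), suppose that (8) holds. Replace $d_j$ by $\tilde d$ in $\theta$, and $d_j'$ by the corresponding row $\tilde d'$ in $\theta'$. The two new triples have the same $N$ and $\chi$ at $t=0$ and at $t=e_j$, since at both points the unprimed fraction is in lowest terms. So (6) gives, at $t=0$,
$$A_j\,[\tilde d,\mathbf 1]=c_jB_j\,[\tilde d',\mathbf 1]'.$$
Hence $B_j$ divides $[\tilde d,\mathbf 1]$. As $\mathbf 1$ is cyclic, $\tilde d$ is a multiple of $d_j$, a contradiction.

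(ii) Suppose that $D$ and $\Delta=\operatorname{diag}(aD^{-1})$ are invertible. Put $Z=(D^\top\Delta)^{-1}$ and
$$a'=\mathbf 1^\top Z^{-1},\qquad Q'=ZQ^\top Z^{-1},\qquad D'=\Delta^{-1}D^\top\Delta.\tag{10}$$
Then $Za^\top=\mathbf 1$ and $Q_t'=ZQ_t^\top Z^{-1}$. Consequently $a'Q_t'^s\mathbf 1=aQ_t^s\mathbf 1$ for all $t$ and $s$.

Take $a=\mathbf 1^\top/k$, $D=\delta I$ and $Q=\mathbf 1w$, where $\delta>0$ is small and $w$ is a small positive nonconstant row. Then $\theta'=(a,Q^\top,D)$, and both triples define models. At $u=0$ the row $\nu'$ is constant and $\nu$ is not, so the invariant measures differ. By continuity of (10), both triples define models with different invariant measures throughout a neighbourhood.

(iii) Take $j\ge1$, $j\ne l$, and $Z=I+\varepsilon e_j(e_l-e_j)^\top$. Put $a'(v)=a(v)Z^{-1}$ and $Q'(u)=ZQ(u)Z^{-1}$. The $j$th row of $ZQ(u)$ is $(1-\varepsilon)q_j(u_j)+\varepsilon q_l$, and the other rows are those of $Q(u)$. So each row of $Q'$ depends only on its own control, and we get a model for small $\varepsilon$. It is equivalent to $p$ by (2), since $Z\mathbf 1=\mathbf 1$. Finally $\nu'=\nu Z^{-1}$, so $\nu_j'=\nu_j/(1-\varepsilon)$. ∎

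The degree condition in (b) holds at $\tilde d=0$, hence outside an algebraic hypersurface. For rows in general position the picture is therefore as follows. Every state other than $0$ has to be controlled. One direction of control in each of them leaves at most the transposed model (10). One further direction, in any state, removes it.

## 4. Adaptive control with return time estimation

From now on $u^0=(0,\dots,0)$ and $u^1=(1,\dots,1)$. Call a pair $(p^0,p^1)$ of positive transition matrices *admissible* if the triple (9) is regular and $a(1)$ is not a multiple of $a(0)$. By Proposition 2, the models with an admissible pair are open and dense in $\mathcal P$, and also among the models affine in $v$.

Let $I_r=\{0,1/r,\dots,1\}$. Let $U_r$ consist of those $u\in I_r^k$ which have at most one coordinate outside $\{0,1\}$. Note that $|U_r|\le k2^kr$ grows only linearly in $r$.

**PROPOSITION 4.** *Let $\Theta$ be a compact set of admissible pairs. There is a constant $C$ such that for every $p\in\mathcal P$ with $(p^0,p^1)\in\Theta$, every $r$, and every family $(p'^v)_{v\in I_r}$ of stochastic matrices,*
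$$\max_{v\in I_r}\max_{j,l}|p'^v(j,l)-p^v(j,l)|\le C\max_{u\in U_r}\max_{s\le2n}|S_s'(u)-S_s(u)|.$$

*Proof.* By Proposition 1 it is enough to bound the error for $v\in\{0,1\}$. Identify a pair with $\vartheta=(a,\tilde a,Q,D)$, where $\tilde a=a(1)$, and consider the polynomial map
$$\Gamma(\vartheta)=\big(S_s(u):u\in\{0,1\}^k,\ 1\le s\le2n\big).$$
A rational function with a denominator of degree $2n$ that is $O(\lambda^{-2n-1})$ at infinity is zero. Hence, by Proposition 3(ii), $\Gamma(\vartheta')=\Gamma(\vartheta)$ with $\vartheta\in\Theta$ implies $\vartheta'=\vartheta$.

The differential of $\Gamma$ is injective on $\Theta$. To see this, let a dot denote the derivative in a direction belonging to its kernel. By the same observation, $\dot N\chi-N\dot\chi=0$ at each vertex. Since $N,\chi$ are coprime there and $\deg\dot\chi<n$, we get $\dot\chi=\dot N=0$ at the vertices, hence identically. Now (6) gives $\dot A_jB_j+A_j\dot B_j=0$.

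Set $t=0$. Coprimality yields $\dot A_j=\gamma_jA_j$ and $\dot B_j=-\gamma_jB_j$ with constants $\gamma_j$. These vanish because $\sum\gamma_jA_j=\dot N=0$. Thus every $aQ^s$ has derivative zero, which gives $\dot a=0$ and, as $a$ is cyclic, $\dot Q=0$. Cyclicity of $\mathbf 1$ then shows that the derivatives of $d_j$ and $\tilde a$ vanish too.

If the required bound failed, there would be $\vartheta_i\in\Theta$ and stochastic pairs $\vartheta_i'\neq\vartheta_i$ with
$$|\Gamma(\vartheta_i')-\Gamma(\vartheta_i)|\big/|\vartheta_i'-\vartheta_i|\to0.$$
Along a subsequence both sequences converge, and by the first paragraph their limits coincide. Any limit point of $(\vartheta_i'-\vartheta_i)/|\vartheta_i'-\vartheta_i|$ then lies in the kernel of the differential, a contradiction. ∎

The *test with parameters* $(r,b)$ has three steps.

1. Use each $u\in U_r$ for $b$ cycles. For $s\le2n$, let $\widehat S_s(u)$ be the fraction of these cycles that are longer than $s$.
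2. Choose stochastic matrices $(p'^v)_{v\in I_r}$ minimizing $\max_{u\in U_r,\,s\le2n}|S_s'(u)-\widehat S_s(u)|$. Extend them to $[0,1]$ by taking the nearest grid point.
3. Define $J'$ by (1), using any invariant measures of $p'$. Return a control $\widehat u$ with $J'(\widehat u)\le\inf J'+1/r$.

A *return time strategy* chooses the Markov control $u^{(i)}$ for the $i$th cycle, possibly at random, from the lengths of the earlier cycles. Let $\zeta_i$ and $\tau_i$ be the cost and the length of that cycle. The loss over $M$ cycles is

$$\mathcal L_M=E\sum_{i=1}^M(\zeta_i-J^*\tau_i)=E\sum_{i=1}^MT(u^{(i)})\big(J(u^{(i)})-J^*\big).\tag{11}$$

Fix $0<\alpha\le1$, $\Lambda>0$ and $0<\kappa<1/k$, and a nonempty compact set $\Theta$ of admissible pairs with entries at least $\kappa$. Let $\mathcal K$ be the class of models with
$$(p^0,p^1)\in\Theta,\qquad p^v(j,l)\ge\kappa,\qquad |p^v(j,l)-p^w(j,l)|\le\Lambda|v-w|^\alpha.$$

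**THEOREM 3.** (i) *There is a return time strategy, depending only on $k$ and $c$, whose average cost per unit time converges almost surely to $J^*$ for every $p\in\mathcal P$ with $(p^0,p^1)$ admissible.*

(ii) *For every continuous cost and all large $M$, one suitable test followed by the use of $\widehat u$ achieves*
$$\sup_{p\in\mathcal K}\mathcal L_M\le C\,M^{\frac{2\alpha+1}{3\alpha+1}}(\log M)^{\frac{\alpha}{3\alpha+1}}.$$

(iii) *If $\Lambda\ge10$, there is a continuous cost such that, for all large $M$, every return time strategy has*
$$\sup_{p\in\mathcal K}\mathcal L_M\ge C^{-1}M^{\frac{2\alpha+1}{3\alpha+1}}.$$

*Here $C$ depends only on $\mathcal K$ and the cost.*

*Proof.* Let $p$ have an admissible pair, entries at least $\kappa$ and modulus of continuity $\omega$. In part (i) we take for $\kappa$ the least entry of $p$, and $\Theta=\{(p^0,p^1)\}$. Then $P^u(\tau>s)\le(1-\kappa)^s$ and $1\le T\le1/\kappa$.

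By Hoeffding's inequality, outside an event of probability at most
$$4n|U_r|e^{-2b\eta^2}\tag{12}$$
all $\widehat S_s(u)$ are within $\eta$ of $S_s(u)$. The fitted $S_s'(u)$ are then within $2\eta$ of $S_s(u)$. By Proposition 4, $\|p'-p\|\le C\eta+\omega(1/r)$.

Let $P,P'$ be the two transition matrices under a control $u$. We have $\pi'-\pi=\pi'(P'-P)+(\pi'-\pi)P$, and $P$ contracts the $\ell^1$ norm of vectors with sum zero by the factor $1-k\kappa$. So $\|\pi'-\pi\|_1\le\|p'-p\|/\kappa$. Outside the event in (12) we conclude that

$$J(\widehat u)-J^*\le C\big(\eta+\omega(1/r)+1/r\big).\tag{13}$$

(i) For $r=1,2,\dots$ perform the test with parameters $(r,r^3)$ and use its result $\widehat u_r$ for $r^5$ cycles. With $\eta=1/r$ the probabilities (12) are summable, so $J(\widehat u_r)\to J^*$ almost surely. The $r$th test takes $O(r^4)$ cycles, so the test cycles have density zero. Hence the Cesàro means of $T(u^{(i)})(J(u^{(i)})-J^*)$ tend to $0$.

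These terms differ from $\zeta_i-J^*\tau_i$ by martingale differences with bounded variances. Therefore $M^{-1}\sum_{i\le M}(\zeta_i-J^*\tau_i)\to0$ almost surely. Since $\tau_i\ge1$ and $\tau_M/M\to0$ almost surely, the assertion follows.

(ii) Take
$$\eta=(M^{-1}\log M)^{\alpha/(3\alpha+1)},\qquad r=\lceil\eta^{-1/\alpha}\rceil,\qquad b=\lceil\eta^{-2}\log M\rceil.$$
The test takes $O(rb)=O(M\eta)$ cycles, and (12) is $O(1/M)$. By (11) and (13), $\mathcal L_M=O(M\eta)$.

(iii) Let $p_0$ have a fixed pair from $\Theta$ at $v=0,1$. Let all its entries equal $1/k$ for $v\in[\frac14,\frac34]$, and interpolate linearly on the two remaining intervals.

Put $\varepsilon=M^{-\alpha/(3\alpha+1)}$ and $K=\lfloor\varepsilon^{-1/\alpha}\rfloor$. Split $[\frac13,\frac23)$ into equal intervals $V_1,\dots,V_K$, and let $\psi_l$ be the symmetric tent function of height $1$ on $V_l$. Obtain $p_l$ from $p_0$ by adding $\varepsilon\psi_l(v)$ to the entry $(1,1)$ and subtracting it from the entry $(1,2)$. The Hölder constant is at most $4+\varepsilon(6K)^\alpha\le10$. So all these models belong to $\mathcal K$ for large $M$.

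Take a continuous $\varphi:[0,1]\to[0,1]$ equal to $0$ on $[\frac13,\frac23]$ and to $1$ outside $(\frac14,\frac34)$, and put
$$c(j,v)=1_{\{j=2\}}+2\kappa^{-1}\varphi(v).$$
Call $u$ *informative* if some coordinate lies outside $[\frac14,\frac34]$. We need three observations.

First, $J^*\le1$ in all the models, while $J(u)\ge2$ for informative $u$, since $\pi^u(j)\ge\kappa$. So each informative cycle contributes at least $1$ to (11).

Second, in $p_l$ consider the control with $u_1$ at the centre of $V_l$ and all other coordinates $\frac12$. Its cost is $\pi(2)=1/k-\varepsilon\pi(1)\le(1-\varepsilon)/k$. A noninformative control with $u_1\notin V_l$ costs at least $1/k$. So in $p_l$ each cycle with $u_1\notin V_l$ contributes at least $\varepsilon/k$.

Third, under a noninformative control $\tau$ is geometric with parameter $1/k$ in all the models. Thus its laws in $p_0$ and $p_l$ can differ only when $u$ is informative and $u_1\in V_l$. In that case their Kullback–Leibler divergence is at most that of the laws of the whole cycle. This is at most $2\varepsilon^2/\kappa^2$, because state $1$ is visited at most $1/\kappa$ times on average and each visit contributes at most $2\varepsilon^2/\kappa$.

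Let $X_l$ be the number of cycles with $u_1\in V_l$ among the first $M$, and let $Y_l$ be the number of informative ones among these. Write $E_l$ for expectation under $p_l$ and put $\gamma=\kappa^2/100$.

If $\sum_lE_0Y_l\ge\gamma K\varepsilon^{-2}$, then $\mathcal L_M\ge\gamma K\varepsilon^{-2}$ in $p_0$.

Otherwise some $l$ satisfies both $E_0Y_l\le3\gamma\varepsilon^{-2}$ and $E_0X_l\le3M/K$, since each inequality fails for at most $K/3$ indices. By the chain rule, the divergence between the laws of the observed history in $p_0$ and $p_l$ is at most $6\gamma/\kappa^2=0.06$. By Pinsker's inequality their total variation distance is less than $1/4$. For $K\ge12$ we get
$$E_lX_l\le 3M/K+M/4\le M/2,$$
and so $\mathcal L_M\ge M\varepsilon/(2k)$ in $p_l$.

Both $K\varepsilon^{-2}$ and $M\varepsilon$ are of order $M^{(2\alpha+1)/(3\alpha+1)}$. ∎

**Remark.** Both procedures of [4] test first and then keep one control. For continuum-armed bandits with observed costs, interleaving the two tasks attains the smaller exponent $(\alpha+1)/(2\alpha+1)$ (see [5]). Theorem 3 shows that with return times only, on the classes $\mathcal K$ with $\Lambda\ge10$ and for the worst cost, testing first is optimal up to a logarithm. We have not closed this logarithmic gap, and we give no bound for the dependence of the constants on $k$. Apart from the cases covered by Theorems 1 and 2(iii), models without a regular triple remain unclassified.
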